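# The price of confidence in stochastic submodular maximization: Trading samples for function calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular expectation $F(S)=\mathbb E[f(S;z)]$ over $k$-subsets of $n$ elements, where the realizations $f(\cdot;z)$ need not be submodular. The goal is a set of value at least $(1-1/e-\epsilon)\mathrm{OPT}-\nu$ with probability $1-\delta$. We ask how many samples $z$ are needed when samples may be reused but $f$ may be called only $N$ times. For fixed $\epsilon$, $n\ge k^3$, and budgets from $N=n^5$ to $N=n^k$, the answer is
$$\Theta\left(\frac{k\log n}{\nu}\left(1+\frac{\log(1/\delta)}{\log N}\right)\right).$$
With polynomially many calls, $\log(1/\delta)$ must therefore be multiplied by $k$. It is only added to $k\log n$ when calls are unlimited or the realizations are submodular. For $\delta\ge1/N$, we also determine the dependence on $\epsilon$: with $N=n^r$ calls, $\Theta\big(k\log n/(\nu(\nu+\epsilon+r/k))\big)$ samples are necessary and sufficient. The lower bounds are unconditional, and one algorithm attains both rates. Its simplest version runs in polynomial time and saves a factor $k^2$ in samples over the bandit stochastic greedy algorithm BSG-NE, with no increase in the order of the number of calls.

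## 1 Introduction

Submodular functions model diminishing returns in problems such as summarization, facility location, and influence maximization. A function $F:2^{[n]}\to\mathbb R_+$ is submodular if the gain $F(S\cup\{i\})-F(S)$ does not increase as $S\not\ni i$ grows. It is monotone if all such gains are non-negative. For such functions, Greedy attains a $1-1/e$ fraction of $\mathrm{OPT}:=\max_{|S|\le k}F(S)$ (Nemhauser et al., 1978).

In stochastic submodular maximization (SSM), $F(S)=\mathbb E_{z\sim P}[f(S;z)]$, and an algorithm can only draw samples $z$ and call $f$. The realizations $f(\cdot;z)$ may fail to be submodular. In threshold models of influence, for instance, the spread is submodular on average over the thresholds but generally not for fixed thresholds (Kempe et al., 2003).

Jawanpuria et al. (2024) treat this general case in a probably approximately correct (PAC) setting. Their bandit stochastic greedy (BSG) algorithm solves a best-arm problem in each greedy iteration, and they optimize its number of calls. Two of their side remarks motivate our work.

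First, they observe that samples can be costly and that the arms of an iteration can share them (their Section 3.5). With this sharing, their variant BSG-NE uses on the order of $k^3\log(n/\delta)/\nu^2$ samples. Second, they point out that an earlier bound of Karimi et al. (2017) assumes submodular realizations (their Appendix E.3). That bound is $O((k\log n+\log(1/\delta))/\nu^2)$ samples.

The two bounds differ in the power of $k$ and in whether the confidence term is multiplied or added. Exhaustive search achieves the smaller bound for arbitrary realizations, but with exponentially many calls. We therefore ask: *how much of this difference is unavoidable under a given budget of calls?* Our contributions are as follows.

**1** The factor $k^3$ can be reduced to $k$. We propose the pooled block weights (PBW) algorithm, which has a block size that converts additional calls into fewer samples (Sections 3.1 and 3.2). Reusing one sample set throughout Greedy does not achieve this (Section 3.6).

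**2** The multiplicative confidence term cannot be removed. With $n^r$ calls, every algorithm needs $\Omega(\frac{k}{r\nu}\log\frac1\delta)$ samples (Section 3.3). Hence, no algorithm with polynomially many calls extends the bound of Karimi et al. to general SSM.

**3** Approaching the ratio $1-1/e$ causes a second trade-off, already at constant confidence (Section 3.4). For example, when $\mathrm{OPT}\ge1/2$, attaining this ratio with $n^r$ calls takes $\Theta(k^3\log n/r^2)$ samples (Section 3.5).

Table 1 summarizes the results for fixed $\epsilon$. The proofs are in the appendix.

**Table 1:** Samples $m$ and calls $N$, up to constants, for fixed $\epsilon>0$ in the parameter range of Corollary 3.5. Earlier bounds appear with their published dependence on $\nu$. The main comparison is in $k$ and $\delta$.

| Method | Realizations | Samples $m$ | Calls $N$ |
|---|---|---|---|
| Greedy on a sample average (Karimi et al., 2017) | monotone submodular | $(k\log n+\log\frac1\delta)/\nu^2$ | $nkm$ |
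| BSG-NE (Jawanpuria et al., 2024) | arbitrary | $k^3\log(\frac n\delta)/\nu^2$ | $nk^2\log(\frac n\delta)/\nu^2$ |
| Exhaustive search | arbitrary | $(k\log n+\log\frac1\delta)/\nu$ | $n^km$ |
| PBW, block size $1$ (**this work**) | arbitrary | $k\log(\frac n\delta)/\nu$ | $nk^2\log(\frac n\delta)/\nu$ |
| PBW, block size $r-4$ (**this work**) | arbitrary | $(k\log n+\frac kr\log\frac1\delta)/\nu$ | $n^r$ |
| Lower bound (**this work**) | monotone, $0/1$-valued | $(k\log n+\frac kr\log\frac1\delta)/\nu$ | $n^r$ |

## 2 Related work

We review work on value oracles, on SSM, and on online learning.

### 2.1 Submodular maximization

**Exact oracles.** Nemhauser & Wolsey (1978) determined how the best approximation ratio improves with the number of calls. Their hard functions hide an optimal set from every query that contains few of its elements. We use this principle, along with the classical idea of adding several elements per greedy step (Nemhauser et al., 1978).

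**Inexact oracles.** Small adversarial errors can prevent any constant approximation with polynomially many calls (Horel & Singer, 2016; Hassidim & Singer, 2017). Independent persistent noise can often be overcome by smoothing (Hassidim & Singer, 2017). The noise in SSM is unbiased but arbitrarily correlated across sets. Our confidence lower bound adapts the adversarial-error idea: with small probability, the sample itself produces the harmful error.

### 2.2 Stochastic submodular maximization

Continuous methods for SSM were developed by Karimi et al. (2017), Hassani et al. (2017), and Mokhtari et al. (2018). The sample bound quoted above is Proposition 3 of Karimi et al. It runs Greedy on a sample average, which is submodular under their assumption. Staib et al. (2019) study variance regularization for a fixed sample. Sadeh et al. (2020) bound the number of simulations for influence maximization and analyze Greedy on estimates that are only close to submodular. To our knowledge, the optimal number of samples has not previously been determined as a function of the call budget.

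### 2.3 Online learning

Streeter & Golovin (2008) assign a learner to each greedy position. Ross et al. (2013) use a single learner for all positions, with geometrically weighted gains. Nikolaou & Terzi (2026) give the corresponding linearization for independent draws. Our Lemma B.1 is a block version of this known inequality.

The full-information regret $O(k\sqrt{T\log(n/k)})$ of Nikolaou & Terzi corresponds to $O(k^2\log(n/k)/\nu^2)$ samples for a guarantee in expectation. Harvey et al. (2020) obtain regret $O(\sqrt{kT\log(n/k)})$, using monotonicity and submodularity of every realization. Quinn & Aggarwal (2026) allow arbitrary bounded unbiased noise. They observe one value per round, and their bounds grow polynomially with $n$.

Our variance bound requires only that realizations be bounded, and it follows from the projection method of Hoeffding (1948). Our weight update is a reciprocal form of Prod (Cesa-Bianchi et al., 2007). Its optimism serves the same purpose as the bonus in Exp3.P (Auer et al., 2002).

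## 3 Proposed approach

An instance consists of a distribution $P$ and an unknown function $f:2^{[n]}\times\mathcal Z\to[0,1]$ whose mean $F$ is monotone and submodular. An algorithm receives $m$ independent samples $z_1,\dots,z_m$. It makes at most $N$ adaptive calls, each returning $f(S;z_t)$ for a chosen $S\subseteq[n]$ and $t\le m$. It then returns $\hat S$ with $|\hat S|\le k$. We require that on every instance
$$\mathbb P\big[F(\hat S)\ge(1-1/e-\epsilon)\mathrm{OPT}-\nu\big]\ge1-\delta. \tag{1}$$
The probability covers both the samples and the algorithm's randomness. This is the criterion of Jawanpuria et al. (2024) without their inner expectation over candidate sets. We write $m^*(N)$ for the least $m$ for which (1) is achievable. Throughout, $n\ge2$ and logarithms are natural.

### 3.1 Pooled block weights (PBW)

Fix a block size $b\in\{1,\dots,k\}$ and let $\ell=\lceil k/b\rceil$. A solution is assembled from $\ell$ blocks, of sizes $b_1=\dots=b_{\ell-1}=b$ and $b_\ell=k-(\ell-1)b$. For $0\le j\le\ell$, let
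$$c_j=\prod_{i=j+1}^{\ell}(1-b_i/k).$$

An *arm* is a tuple $a\in[n]^b$, and $a[j]$ denotes the set of its first $b_j$ entries. For a distribution $p$ on arms, let $D_j(p)$ be the law of $a_1[1]\cup\dots\cup a_j[j]$, where $a_1,\dots,a_j$ are independent draws from $p$. The law $D_0(p)$ is concentrated on the empty set.

The parameters of PBW are
$$\eta=\frac{\nu+\epsilon+b/k}{416},\qquad \Lambda=\log\frac{4n^b}{\delta},\qquad J=\Big\lceil\frac{\log(4/\delta)}{\eta}\Big\rceil,\qquad M=\Big\lceil\frac{4\big(\ell\Lambda+\log(8J/\delta)\big)}{\eta\nu}\Big\rceil .$$

---

**Algorithm 1** Pooled block weights (PBW)

**Input:** $k,b,\epsilon,\nu,\delta$. Set $\lambda=\eta/\ell$, and set $w_1(a)=1$ for every arm $a$.

**For** $t=1,\dots,M$:

1. Let $p_t(a)=w_t(a)/\sum_{a'}w_t(a')$, and take a new sample $z_t$.
2. Draw $S_{t,j}\sim D_{j-1}(p_t)$ independently for $j=1,\dots,\ell$.
3. For every arm $a$, compute $H_t(a)=\sum_{j=1}^\ell c_j\,f(S_{t,j}\cup a[j];z_t)$.
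4. Set $G_t(a)=H_t(a)-\sum_{a'}p_t(a')H_t(a')$ and $w_{t+1}(a)=w_t(a)/(1-\lambda G_t(a))$.

Draw $J$ independent candidate sets from the mixture $\frac1M\sum_{t=1}^MD_\ell(p_t)$.

**Output:** the candidate with the largest average value on $M$ new samples.

---

BSG estimates every incremental gain to accuracy about $\nu/k$, separately in each iteration. PBW uses every sample at all positions. Moreover, its full blocks are exchangeable, so each of $j$ such blocks explains at most a $1/j$ fraction of the variance of a realization. These two effects save a factor $k$ each.

### 3.2 Sample cost of PBW

**Theorem 3.1.** *Let $1\le b\le k\le n$, $\epsilon\in[0,1]$, $\nu\in(0,1]$, and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of PBW satisfies*
$$F(\hat S)\ge\Big(1-\frac1e-\epsilon+\frac{b}{32k}\Big)\mathrm{OPT}-\nu .$$
*PBW makes $M(\ell n^b+J)$ calls, all on sets of size at most $k$. Its number of samples is*
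$$2M=O\left(\frac{k\log n+(k/b)\log(1/\delta)}{\nu\,(\nu+\epsilon+b/k)}\right).$$

*Proof.* See Section B. ∎

*Remark* 3.2. For $b=1$, PBW runs in polynomial time and uses $O(k\log(n/\delta)/\nu^2)$ samples, even with $\epsilon=0$. If $\log(1/\delta)\le n$, it makes $O(nk^2\log(n/\delta)/\nu^2)$ calls. This is the order of BSG-NE at any fixed $\epsilon>0$.

### 3.3 The price of confidence

For the remainder of Section 3, we assume
$$k\ge k_0,\qquad n\ge k^3,\qquad r\in\{1,\dots,k\},\qquad 0\le\epsilon\le\tfrac14,\qquad 0<\nu\le\tfrac18,\qquad 0<\delta\le\tfrac14, \tag{2}$$
where $k_0$ is a sufficiently large absolute constant. The lower bounds allow unlimited computation and calls on sets of any size.

**Theorem 3.3.** *Under (2), every algorithm that satisfies (1) with at most $n^r$ calls needs*
$$m=\Omega\Big(\frac{k\log(1/\delta)}{r\,\nu}\Big)$$
*samples. This holds even if all realizations are monotone and $\{0,1\}$-valued.*

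*Proof.* See Section C.2. ∎

In the hard instance, a realization rewards $S$ if it contains at least $A$ elements of a hidden set, where $A$ is uniform on $\{1,\dots,k\}$. With $n^r$ calls, only samples with $A=O(r)$ help to locate this set. The algorithm therefore has to draw enough samples to see such a threshold with probability about $1-\delta$. Exhaustive search can use every threshold.

### 3.4 The price of accuracy

The denominator in Theorem 3.1 is also necessary.

**Theorem 3.4.** *Under (2), every algorithm that satisfies (1) with at most $n^r$ calls needs*
$$m=\Omega\Big(\frac{k\log n}{\nu\,(\nu+\epsilon+r/k)}\Big)$$
*samples. This holds even if all realizations are monotone and $\{0,1\}$-valued.*

*Proof.* See Section C.3. ∎

Here the hidden set has two advantages. Each of its elements is slightly better than the others, which takes many samples to detect. Its elements are also much better together, which takes many calls to detect. An algorithm that detects neither falls below the ratio $1-1/e$.

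### 3.5 Optimal number of samples under a call budget

**Corollary 3.5.** *Assume (2), $\nu\ge1/n$, $\delta\ge e^{-n}$, and $N=n^r$ with $r\ge5$.*

*(a) For every fixed $\epsilon>0$,*
$$m^*(N)=\Theta\left(\frac{k\log n}{\nu}\Big(1+\frac{\log(1/\delta)}{\log N}\Big)\right).$$

*(b) If $\delta\ge1/N$, then, uniformly in $\epsilon$,*
$$m^*(N)=\Theta\left(\frac{k\log n}{\nu(\nu+\epsilon+r/k)}\right).$$

*(c) On instances with $\mathrm{OPT}\ge1/2$, obtaining $F(\hat S)\ge(1-1/e)\mathrm{OPT}$ with probability $3/4$ takes $\Theta(k^3\log n/r^2)$ samples.*

*Proof.* See Section C.4. ∎

*Remark* 3.6. Fix $\epsilon$ and $\nu$. By part (a), confidence costs only a constant factor down to $\delta=1/N$. At $\delta=n^{-k}$, polynomially many calls require $\Theta(k^2\log n)$ samples. At the same confidence, $O(k\log n)$ samples suffice for exhaustive search, and also for Greedy when the realizations are monotone and submodular. Exemplar-based clustering belongs to this easier class.

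### 3.6 On reusing one sample set in Greedy

A simpler proposal is to share samples across iterations as well as arms. This amounts to running Greedy on $\hat F(S)=\frac1m\sum_tf(S;z_t)$. It does not improve the cubic dependence on $k$.

**Proposition 3.7.** *There are absolute constants $c,C>0$ with the following property. For $k\ge k_0$ and $n\ge k^3$, there is an instance on which Greedy applied to $\hat F$ returns a set of value at most $\mathrm{OPT}/5$ with probability at least $2/5$, whenever $Ck\le m\le ck^3$. This instance has $\mathrm{OPT}\ge3/5$.*

*Proof.* See Section D. ∎

## 4 Conclusion

We studied how samples and function calls substitute for each other when only the mean objective is submodular. At moderate confidence, polynomially many calls recover the sample bound known for submodular realizations. At high confidence they cannot, and the loss is governed by $\log(1/\delta)/\log N$.

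Our bounds match for every fixed $\epsilon>0$, and for all $\epsilon$ when $\delta\ge1/N$. Two cases remain open. When $\nu+\epsilon+r/k\to0$ and $\log(1/\delta)\gg\log N$ simultaneously, the bounds differ by a factor of at most $O(1/(\nu+\epsilon+r/k))$. Also, our lower bounds do not cover ground sets with $n<k^3$.

# Appendix

## A Organization

1. Section B analyzes PBW.
2. Section C proves the two lower bounds and Corollary 3.5.
3. Section D analyzes Greedy on a reused sample set.

## B Proofs related to the PBW algorithm

Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. Write
$$\bar G_t(a)=\mathbb E_t[G_t(a)],\qquad \Phi_t=\mathbb E_{S\sim D_\ell(p_t)}[F(S)].$$
We first prove two lemmas about a single round.

**Lemma B.1.** *There is a distribution $p^*$ on arms, depending only on $F$, $k$, and $b$, such that for every $t$,*
$$\mathbb E_{a\sim p^*}[\bar G_t(a)]\ge\Big(1-\frac1e+\frac b{16k}\Big)\mathrm{OPT}-\Phi_t .$$

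*Proof.* Let $O$ be an optimal set of size $k$. Let $p^*$ be the law of the first $b$ elements in a uniformly random ordering of $O$.

Fix a set $S$ and add the elements of $O$ to it in this order. By submodularity and exchangeability, the $k$ expected gains are non-increasing. Their sum is $F(S\cup O)-F(S)\ge\mathrm{OPT}-F(S)$. Hence,
$$\mathbb E_{a\sim p^*}[F(S\cup a[j])]\ge\frac{b_j}k\mathrm{OPT}+\Big(1-\frac{b_j}k\Big)F(S).$$
Let $\phi_j$ be the mean of $F$ under $D_j(p_t)$. Since $c_{j-1}=(1-b_j/k)c_j$ and $c_\ell=1$, we get
$$\mathbb E_{a\sim p^*}[\bar G_t(a)]\ge\sum_{j=1}^\ell\big[(c_j-c_{j-1})\mathrm{OPT}+c_{j-1}\phi_{j-1}-c_j\phi_j\big]\ge(1-c_0)\mathrm{OPT}-\Phi_t .$$
Finally, $1-x\le e^{-x-x^2/2}$ on $[0,1]$, and $\sum_jb_j^2\ge b^2\lfloor k/b\rfloor\ge bk/2$. Thus $c_0\le e^{-1-b/(4k)}\le1/e-b/(16k)$. ∎

**Lemma B.2.** *For every $t$, we have $\mathbb E_t\big[\sum_ap_t(a)G_t(a)^2\big]\le5\ell\,\mathrm{OPT}$.*

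*Proof.* Condition on the past and drop the index $t$. Draw $a\sim p$ independently of $z,S_1,\dots,S_\ell$, and write $\|\cdot\|$ for the $L^2$ norm. Define
$$U_j=f(S_j\cup a[j];z)-\mathbb E_{a'\sim p}[f(S_j\cup a'[j];z)],\qquad u_j(a,z)=\mathbb E[U_j\mid a,z].$$
Then $G(a)=\sum_jc_jU_j$. Centering does not increase a second moment, $f^2\le f$, and all sets involved are feasible. So $\|U_j\|^2\le\mathrm{OPT}$. The same bound then holds for $\|u_j\|^2$ and $\|U_j-u_j\|^2$.

For $j<\ell$, we improve the bound on $u_j$. Let $X=f(a_1[1]\cup\dots\cup a_j[j];z)$ with independent $a_i\sim p$. These blocks all have size $b$, so $X$ is symmetric in $a_1,\dots,a_j$. Consequently,
$$u_j(a_i,z)=\mathbb E[X\mid a_i,z]-\mathbb E[X\mid z]\qquad(i=1,\dots,j).$$
Given $z$, these $j$ variables are independent and centered. Their sum $V$ therefore satisfies $\mathbb E[XV]=\|V\|^2=j\|u_j\|^2$. By the Cauchy–Schwarz inequality,
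$$j\|u_j\|^2\le\|X\|^2\le\mathrm{OPT}.$$

Given $(a,z)$, the variables $U_1,\dots,U_\ell$ are independent. Since $0\le c_j\le1$,
$$\|G(a)\|^2=\Big\|\sum_jc_ju_j\Big\|^2+\sum_jc_j^2\|U_j-u_j\|^2\le\Big(1+\sum_{j<\ell}j^{-1/2}\Big)^2\mathrm{OPT}+\ell\,\mathrm{OPT}.$$
The lemma follows from $1+\sum_{j<\ell}j^{-1/2}\le2\sqrt\ell$. ∎

**Proof of Theorem 3.1.** Since $0\le H_t\le\ell$, we have $|\lambda G_t(a)|\le\eta\le1/2$. In particular, all weights are positive. We use four events, each of which fails with probability at most $\delta/4$.

*Individual weights.* For every arm,
$$\mathbb E_t\big[(1-\lambda G_t(a))e^{\lambda\bar G_t(a)}\big]=(1-\lambda\bar G_t(a))e^{\lambda\bar G_t(a)}\le1 .$$
Hence $\exp(\lambda\sum_t\bar G_t(a))/w_{M+1}(a)$ has expectation at most one. Markov's inequality and a union bound give, with probability at least $1-\delta/4$,
$$\lambda\sum_{t=1}^M\bar G_t(a)\le\log w_{M+1}(a)+\Lambda\quad\text{for all }a. \tag{3}$$

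*Total weight.* Let $W_t=\sum_aw_t(a)$. We have $\sum_ap_t(a)G_t(a)=0$, and $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$. Lemma B.2 therefore gives
$$\mathbb E_t[W_{t+1}]\le W_t(1+10\lambda^2\ell\,\mathrm{OPT}).$$
Since $W_1=n^b$, Markov's inequality gives, with probability at least $1-\delta/4$,
$$\log W_{M+1}\le\Lambda+10\lambda^2\ell M\,\mathrm{OPT}. \tag{4}$$
Use $w_{M+1}(a)\le W_{M+1}$ to combine (3) and (4). Averaging over $a\sim p^*$ and applying Lemma B.1 yields
$$\bar\Phi:=\frac1M\sum_t\Phi_t\ge\Big(1-\frac1e+\frac b{16k}-10\eta\Big)\mathrm{OPT}-\frac{2\ell\Lambda}{\eta M}.$$

*Candidates.* Given the first $M$ rounds, the value of each candidate lies in $[0,\mathrm{OPT}]$ and has mean $\bar\Phi$. It is therefore at least $\bar\Phi-\eta\,\mathrm{OPT}$ with probability at least $\eta$. All $J$ candidates miss this level with probability at most $e^{-\eta J}\le\delta/4$.

*Validation.* For a feasible $S$, the variance of $f(S;z)$ is at most $\mathrm{OPT}$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
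$$\mathbb E\big[e^{\pm\eta(f(S;z)-F(S))}\big]\le e^{\eta^2\mathrm{OPT}}.$$
Thus, with probability at least $1-\delta/4$, all $J$ validation averages are within $\eta\,\mathrm{OPT}+\log(8J/\delta)/(\eta M)$ of their means.

On the intersection of the four events,
$$F(\hat S)\ge\Big(1-\frac1e+\frac b{16k}-13\eta\Big)\mathrm{OPT}-\frac{2\ell\Lambda+2\log(8J/\delta)}{\eta M}.$$
The last fraction is at most $\nu/2$. Also, $13\eta=(\nu+\epsilon+b/k)/32$ and $\mathrm{OPT}\le1$. This proves the guarantee.

The number of calls follows directly from Algorithm 1. The sample bound follows from $\ell\le2k/b$ and $J=O(k\log(4/\delta))$. ∎

## C Proofs of the lower bounds

### C.1 A common construction

Set
$$q=\lfloor n/k\rfloor,\qquad L=\lfloor n^{2/5}\rfloor,\qquad d=20r.$$
For $k_0$ large enough, (2) implies
$$q\ge n^{2/3}/2,\qquad L\ge20k,\qquad e^{-(L-k)/(2k)}\le1/k. \tag{5}$$

Fix $k$ disjoint groups of $q$ elements each. The hidden set $O$ contains one uniformly random element of each group, chosen independently. It suffices to bound the failure probability from below on average over $O$.

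A sample is $z=(Y,T,A,B)$. Here $Y$ is Bernoulli with mean $\theta$, and $T\subseteq[n]$ is a random set that is empty when $Y=0$. The thresholds $A$ and $B$ are independent of each other and of $(O,Y,T)$. Define
$$f(S;z)=Y\cdot\mathbf 1\big[\,S\cap T\ne\emptyset\ \text{ or }\ |S\cap O|\ge A\ \text{ or }\ |S|\ge B\,\big].$$
Every realization is monotone and $\{0,1\}$-valued. The mean is $F=\theta(1-u)$, where
$$u(S)=\mathbb P[S\cap T=\emptyset\mid Y=1]\;\mathbb P[A>|S\cap O|]\;\mathbb P[B>|S|].$$
The instance is valid if $u$ is supermodular.

We will use the fact that non-negative, non-increasing, supermodular functions are closed under products. Indeed, writing $S+i$ for $S\cup\{i\}$,
$$(gh)(S)-(gh)(S+i)=g(S)\,[h(S)-h(S+i)]+h(S+i)\,[g(S)-g(S+i)],$$
and all four factors are non-negative and non-increasing in $S\not\ni i$. For any fixed set $E$, this class contains every non-negative, non-increasing, convex function of $|S\cap E|$.

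We reveal $z_1,\dots,z_m$ to the algorithm in full, and use two properties of this sequence.

- It is *diffuse* if, conditionally on it, the $k$ choices forming $O$ are independent and $\mathbb P[i\in O]\le n^{-1/2}$ for every $i$.
- It is *quiet* if every sample with $Y=1$ has $A\ge d$ and $B\le L$.

**Lemma C.1.** *Conditionally on any diffuse and quiet sequence, an algorithm with at most $n^r$ calls returns a set with $|\hat S\cap O|<d$ with probability at least $1-2/n$.*

*Proof.* Fix the algorithm's randomness. Simulate it for at most $n^r$ calls, using the answers
$$Y\cdot\mathbf 1[S\cap T\neq\emptyset\text{ or }|S|\ge B].$$
The simulation produces at most $n^r+1$ sets, including any output. These sets are determined by the samples.

By diffuseness, any $d$ given elements all belong to $O$ with probability at most $n^{-d/2}$. A fixed set of size at most $L$ therefore contains $d$ elements of $O$ with probability at most $L^dn^{-d/2}\le n^{-2r}$. Except with probability $(n^r+1)n^{-2r}\le2/n$, every simulated set of size at most $L$ has fewer than $d$ elements of $O$.

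On this event, quietness makes every simulated answer correct. For a set of size at most $L$, the threshold $A$ is not reached. For a larger set, the threshold $B$ is reached. The real run thus coincides with the simulation, and its output has size at most $k\le L$. ∎

### C.2 Proof of Theorem 3.3

Take $\theta=4\nu\le1/2$ and $T=\emptyset$. Let $A$ be uniform on $\{1,\dots,k\}$, and let $B$ be uniform on $\{1,\dots,L\}$. Then
$$u(S)=\Big(1-\frac{|S\cap O|}k\Big)\Big(1-\frac{|S|}L\Big)_+,$$
which is supermodular, and $\mathrm{OPT}=\theta$.

Since $1-1/e-\epsilon>0.38$, success in (1) requires $F(\hat S)>0.13\,\theta$. A feasible set with $|S\cap O|\le k/20$ fails, because
$$F(S)\le\theta\Big(\frac{|S\cap O|}k+\frac kL\Big)\le0.1\,\theta .$$
The samples are independent of $O$, so every sequence is diffuse.

Suppose first that $r\le k/400$, so that $d\le k/20$. The sequence is quiet with probability at least $(1-\theta d/k)^m\ge e^{-2m\theta d/k}$. Lemma C.1 gives $\delta\ge\frac12e^{-2m\theta d/k}$, that is,
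$$m\ge\frac{k\log(1/(2\delta))}{160\,r\nu}.$$

Now suppose that $r>k/400$. With probability at least $e^{-2m\theta}$, every sample has $Y=0$. All answers are then zero, so $\hat S$ is independent of $O$. It meets $O$ with probability at most $k/q\le1/2$. Hence $m\ge\log(1/(2\delta))/(8\nu)$, which suffices because $k/r<400$.

In both cases, the claim follows from $\log(1/(2\delta))\ge\frac12\log(1/\delta)$. ∎

### C.3 Proof of Theorem 3.4

Fix $\theta\in(0,1]$ and $\gamma\in(0,19/20]$. Given $Y=1$, let $T$ contain each element independently, with probability
$$\pi_1=1/k\ \text{ for elements of }O,\qquad \pi_0=(1-\gamma)/k\ \text{ for all other elements}.$$

**Lemma C.2.** *There is an absolute constant $c>0$ such that, if $m\le ck\log n/(\theta\gamma^2)$, the sequence is diffuse with probability at least $1-2n^{-1/2}$.*

*Proof.* Define
$$X_{t,i}=\begin{cases}Y_t\log(\pi_1/\pi_0)&\text{if } i\in T_t,\\ Y_t\log\frac{1-\pi_1}{1-\pi_0}&\text{otherwise,}\end{cases}\qquad R_i=\sum_{t=1}^mX_{t,i}.$$
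The likelihood of $O$ is proportional to $\prod_{i\in O}e^{R_i}$. The posterior is thus a product over the groups, with probabilities proportional to $e^{R_i}$ within each group.

Condition on $O$. The two logarithms above have absolute values at most $4\gamma$ and $2\gamma/k$, respectively. Hence $|X_{t,i}|\le4$ and $\mathbb E[X_{t,i}^2]\le20\theta\gamma^2/k$.

Moreover, $|\mathbb E X_{t,i}|$ equals $\theta$ times one of the two Kullback–Leibler divergences between the Bernoulli laws with means $\pi_0$ and $\pi_1$. Bounding this by the $\chi^2$ divergence gives
$$|\mathbb EX_{t,i}|\le\frac{\theta(\pi_1-\pi_0)^2}{\min_j\pi_j(1-\pi_j)}\le\frac{40\theta\gamma^2}k .$$
Taylor's theorem now yields $\mathbb E[e^{\pm40X_{t,i}}]\le\exp(C\theta\gamma^2/k)$ for an absolute constant $C$.

With $c=1/(2C)$, independence over $t$ gives $\mathbb E[e^{\pm40R_i}]\le n^{1/2}$. Therefore $\mathbb P[|R_i|>\frac1{20}\log n]\le2n^{-3/2}$. Except with probability $2n^{-1/2}$, no $i$ exceeds this level. Every posterior probability is then at most $n^{1/10}/q\le n^{-1/2}$. ∎

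**Lemma C.3.** *Let $600r/k\le\gamma\le1/2$. The laws of $A$ and $B$ can be chosen so that the instance is valid, every sequence is quiet, and $0.98\,\theta\le\mathrm{OPT}\le\theta$. Moreover, every feasible $S$ with $|S\cap O|<d$ satisfies*
$$F(S)<(1-1/e)\mathrm{OPT}-\theta\gamma/4 .$$

*Proof.* Note that $d/k\le\gamma/30\le1/60$. Let $\rho=1-\pi_0$, and define
$$\psi(a)=\begin{cases}(1-1/k)^a,&0\le a\le d,\\(1-1/k)^d\big(1-\frac{a-d}k\big),&d\le a\le k,\end{cases}\qquad\quad\omega_s=(1-\rho^{L-s})_+ .$$
We have $\psi(a)-\psi(a+1)=\psi(\min\{a,d\})/k$. Hence $\psi$ is decreasing and convex, and $\psi(a+1)\le(1-1/k)\psi(a)$. We may therefore set
$$\mathbb P[A>a]=\frac{\psi(a)}{(1-1/k)^a}\quad(0\le a\le k),\qquad\mathbb P[B>s]=\frac{\omega_s}{\omega_0}\quad(s\ge0),$$
placing the remaining mass of $A$ at $k+1$. Then $A>d$ and $B\le L$ always, so every sequence is quiet.

*Validity.* We have $u(S)=v(S)\,\omega_{|S|}/\omega_0$, where
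$$v(S)=\psi(|S\cap O|)\,\rho^{|S\setminus O|}.$$
The function $v$ is supermodular by the product rule in Section C.1. It also satisfies $v(S+i)\le\rho\,v(S)$ for $i\notin S$.

Take distinct $i,j\notin S$, let $s=|S|$, and consider
$$\Delta=v(S)\,\omega_s-\big(v(S+i)+v(S+j)\big)\,\omega_{s+1}+v(S+i+j)\,\omega_{s+2}.$$
If $s\ge L-1$, only the first term can be nonzero, so $\Delta\ge0$. Otherwise, the two properties of $v$ give
$$\begin{aligned}\Delta&\ge v(S)(\omega_s-\omega_{s+2})-\big(v(S+i)+v(S+j)\big)(\omega_{s+1}-\omega_{s+2})\\&\ge v(S)\,\rho^{L-s}\big[(\rho^{-2}-1)-2\rho(\rho^{-2}-\rho^{-1})\big]\\&=v(S)\,\rho^{L-s}(\rho^{-1}-1)^2\ge0 .\end{aligned}$$
Thus $u$ is supermodular.

*Values.* Since $u(O)\le\psi(k)\le d/k$, we have $\theta(1-d/k)\le\mathrm{OPT}\le\theta$.

Let $|S|\le k$ and $|S\cap O|<d$. By (5), $\rho^{L-k}\le1/k$. The inequality $(1-x/k)^k\ge e^{-x}(1-x^2/k)$, applied with $x=1-\gamma$, gives $\rho^k\ge(1+\gamma)/e-1/k$. Therefore,
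$$u(S)\ge\Big(1-\frac dk\Big)\rho^k\Big(1-\frac1k\Big)\ge\frac{1+\gamma}e-\frac{d+2}k .$$
It follows that
$$(1-1/e)\mathrm{OPT}-F(S)\ge\theta\Big(\frac\gamma e-\frac{2d+2}k\Big)\ge\theta\gamma\Big(\frac1e-\frac1{10}\Big)>\frac{\theta\gamma}4 .\qquad∎$$

**Proof of Theorem 3.4.** Let $x=\nu+\epsilon+r/k$.

*Case $x\le1/1200$.* Use Lemma C.3 with $\gamma=600x$ and $\theta=\nu/x$. Suppose that
$$m\le\frac{ck\log n}{\theta\gamma^2}=\frac{ck\log n}{600^2\,\nu x}.$$
By Lemmas C.1–C.3, with probability greater than $1/2$ the output satisfies $F(\hat S)<(1-1/e)\mathrm{OPT}-150\nu$. The loss permitted by (1) is only $\epsilon\,\mathrm{OPT}+\nu\le\epsilon\theta+\nu\le2\nu$. Hence (1) fails.

*Case $x>1/1200$.* Take $\gamma=19/20$, $\theta=8\nu$, and $A=B=\infty$. Then $F$ is a coverage function with $\mathrm{OPT}\ge(1-1/e)\theta$. Success requires
$$F(\hat S)\ge(0.38\cdot0.63-0.125)\,\theta>\theta/10.$$
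A feasible set disjoint from $O$ has value at most $\theta k\pi_0=\theta/20$.

All answers are now determined by the samples. On a diffuse sequence, $\hat S$ therefore meets $O$ with probability at most $kn^{-1/2}\le n^{-1/6}$, whatever the number of calls. Lemma C.2 gives $m=\Omega(k\log n/\nu)$, which is the claimed bound in this case. ∎

### C.4 Proof of Corollary 3.5

Run PBW with $b=r-4\ge r/5$. The assumptions on $\nu$ and $\delta$ give $M=O(k^2n^2)$ and $\ell n^b+J=O(kn^b)$. The number of calls is thus $O(n^{b+3})$, which is at most $n^r$ for $k_0$ large enough.

Let $x=\nu+\epsilon+r/k$, and note that $\log N=r\log n$. Theorems 3.1, 3.3, and 3.4 give, for absolute constants $c',C'>0$,
$$c'\,\frac{k\log n}\nu\Big(\frac1x+\frac{\log(1/\delta)}{\log N}\Big)\le m^*(N)\le C'\,\frac{k\log n}{\nu x}\Big(1+\frac{\log(1/\delta)}{\log N}\Big).$$
Parts (a) and (b) follow.

For the upper bound in (c), apply Theorem 3.1 with $\epsilon=0$, $\nu=b/(64k)$, and $\delta=1/4$. For the lower bound, take $\theta=1$.

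- If $r\le k/1200$, apply Lemmas C.1–C.3 with $\gamma=600r/k$. This gives $m=\Omega(k^3\log n/r^2)$.
- If $r>k/1200$, the coverage instance from the second case of Section C.3 gives $m=\Omega(k\log n)$, which has the same order.

Both instances have $\mathrm{OPT}\ge1/2$. ∎

## D Proof of Proposition 3.7

Fix a set $O$ of size $k$, let $h=\lceil k/100\rceil$, and define the monotone submodular function
$$F(S)=\frac1{10}+\frac{|S\cap O|}{2k}+\frac{\min\{|S\setminus O|,h\}}k .$$
Then $\mathrm{OPT}\ge0.6$, and every set disjoint from $O$ has value at most $0.12$.

A sample consists of independent signs $\xi_0,\xi_1,\dots,\xi_n$. The sign $\xi_0$ is fair, and $\mathbb P[\xi_i=-1]=1/k$ for $i\ge1$. Let $\sigma_S=\xi_0\prod_{i\in S}\xi_i$ and
$$f(S;z)=F(S)+\tfrac1{10}\,\sigma_S\,\mathbf 1[S\cap O=\emptyset].$$
This function takes values in $[0,1]$ and has mean $F$. Write $\bar\sigma_S$ for the average of $\sigma_S$ over the $m$ samples.

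Fix $S$ with $|S|<k$, and condition on all signs with indices in $S\cup\{0\}$. The averages $\bar\sigma_{S+a}$, for $a\notin S\cup O$, are then independent. Each has mean $(1-2/k)\bar\sigma_S$. Each is an average of $m$ independent signs of variance at least $1/k$.

For $m\ge Ck$ with $C$ large enough, the Berry–Esseen theorem shows that each such $a$ satisfies
$$\bar\sigma_{S+a}\ge(1-2/k)\,\bar\sigma_S+(km)^{-1/2} \tag{6}$$
with probability at least $1/10$. By a union bound, except with probability $n^k(0.9)^{n-2k}\le1/10$, every $S$ with $|S|<k$ has some $a\notin S\cup O$ satisfying (6). By symmetry, $\bar\sigma_\emptyset\ge0$ with probability at least $1/2$. Both events hold together with probability at least $2/5$, and we assume them from now on.

We show by induction that Greedy never selects an element of $O$. Suppose that its first $i-1$ choices avoid $O$. Among the remaining elements outside $O$, Greedy prefers one that maximizes $\bar\sigma_{S+a}$. Call this maximum $x_i$. Iterating (6) gives
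$$x_i\ge\tfrac12\sqrt{k/m}\,\big(1-e^{-2i/k}\big)>0 .$$
The empirical value of this choice exceeds that of choosing an element of $O$ by
$$\frac{\mathbf 1[i\le h]}k+\frac{x_i}{10}-\frac1{2k}.$$
This is positive for $i\le h$. For $i>h$, we have $x_i>\sqrt{k/m}/200\ge5/k$ whenever $m\le10^{-6}k^3$, so it is again positive. The output is therefore disjoint from $O$, and its value is at most $0.12\le\mathrm{OPT}/5$. ∎
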